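# Diffusion Model Training Without Empirical Risk Minimizer Access Is Hard for Three Neurons and Quasi-Polynomial for Any Fixed Number

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for training diffusion models assume either an empirical risk minimizer or a landscape condition such as the Polyak–Łojasiewicz inequality. We study the cost of training with neither, when a network of fixed size represents the score exactly and the data are otherwise arbitrary. Under a standard worst-case lattice assumption, we show that no polynomial-time algorithm can train conditional diffusion models whose score, at every noise level, is a network with **three** ReLU or GELU neurons and one tanh output unit. The proof also shows that well-specified regression with a sum of three ReLUs is hard. To our knowledge, earlier lower bounds against general algorithms needed a growing number of neurons, a misspecified model, or a periodic activation. We then give a one-pass algorithm that trains every ReLU network of fixed size in quasi-polynomial time. For networks with $k$ linear pieces, the time needed in dimension $d$ at inverse-polynomial accuracy is $\exp\big((\log d)^{2^{\Theta(k)}}\big)$, where the lower bound uses a quasi-polynomial hardness assumption.

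## 1 Introduction

A diffusion model is trained by fitting a neural network to the score of the noised data. Accurate scores are known to give accurate samples (Chen et al., 2023), and an empirical risk minimizer (ERM) finds accurate scores from polynomially many examples (Gupta et al., 2024). Neither fact gives a training algorithm, because the ERM solves a nonconvex problem.

Gaur et al. (2026a) replace the ERM by stochastic gradient descent (SGD) and obtain a sample complexity of $\tilde{\mathcal O}(\epsilon^{-4})$. They assume that the population loss satisfies the Polyak–Łojasiewicz (PL) inequality, and they ask for ERM-free guarantees that are polynomial in the size of the network. Their later work treats conditional models under a localized PL condition (Gaur et al., 2026b). Such conditions are a promise that optimization will succeed. This leaves the underlying question open.

> *If a small network represents the score exactly, can the model be trained efficiently, with no optimization oracle and no assumption on the loss landscape?*

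For networks that grow with the dimension, cryptographic obstacles are known. They leave room for a running time of $(d/\epsilon)^{C(k)}$ for networks of size $k$, which is polynomial for each fixed architecture. We rule this out and identify the scale that replaces it. Table 1 compares the results.

| Reference | Size of the target | Assumption | Conclusion |
|---|---|---|---|
| Gupta et al. (2024) | any | ERM oracle | polynomially many samples |
| Gaur et al. (2026a) | any | PL inequality | $\tilde{\mathcal O}(\epsilon^{-4})$ samples |
| Song (2024) | growing with $d$ | lattices | no polynomial-time algorithm |
| Daniely and Vardi (2021) | $\omega(1)$ neurons | local pseudorandom generators | no polynomial-time algorithm |
| **Theorem 1** | **3 neurons** | lattices | no polynomial-time algorithm |
| **Theorem 2** | $k$ linear pieces | none on optimization | time $\exp(\mathcal O_k(\log^{2^k}d))$ suffices |
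| **Theorem 3** | $k$ linear pieces | lattices, quasi-polynomial | time $\exp(\log^{2^{\Omega(k)}}d)$ is necessary |

*Table 1: Training a correctly specified network. In the last three rows, the weights and $1/\epsilon$ are polynomial in $d$.*

The lower bounds hide a small problem inside a large one. We build a distribution that looks Gaussian but puts inverse-polynomial mass next to a secret subspace and is smooth elsewhere. We then shift each example by a tiny vector that is correlated with a binary label, although its low-order moments do not depend on the label. On the smooth part, the shift leaves almost no trace. Next to the secret subspace, a linear map recovers it, and three neurons can read the label.

The upper bound uses a polynomial that has essentially the sign of the prediction error. A predictor whose residual is uncorrelated with this polynomial must be accurate, and one pass over the data removes all such correlations.

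Our contributions are the following.

- **Hardness at constant size.** Sampling, score estimation and regression are all hard for three neurons, whatever hypothesis class the learner uses.
- **A limit on landscape assumptions.** On this family, no efficient parametrization has both small approximation error and polynomially bounded PL, smoothness and variance constants.
- **Training every fixed architecture.** We give a distribution-free quasi-polynomial algorithm and show that the power of the logarithm must grow exponentially with the number of pieces.

**Conditional and unconditional models.** The algorithm applies to both. The lower bounds concern conditional models, and their difficulty lies in the dependence on the condition. Each conditional law is a one-dimensional mixture of two known Gaussians.

**Related Works.** Training algorithms without oracles are known for Gaussian mixtures (Gatmiry et al., 2024; Chen et al., 2024). Song (2024) proves that score estimation is hard for Gaussian pancakes, whose scores oscillate a growing number of times.

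In distribution-free regression, one ReLU can be learned in polynomial time (Kakade et al., 2011). Kernel methods handle sums of ReLUs in time exponential in $1/\epsilon$ (Goel and Klivans, 2019). Hardness against general learners was known for a growing number of units (Klivans and Sherstov, 2009; Daniely and Vardi, 2021; Tiegel, 2024), for misspecified models (Diakonikolas et al., 2023), and for periodic activations (Song et al., 2021). Results on exactly fitting a prescribed small network, such as Blum and Rivest (1992) and arXiv:2612.42320, do not restrict learners that use a larger one. Diakonikolas et al. (2025) prove a quasi-polynomial lower bound for two halfspaces, but only against correlational statistical queries.

Several of our tools are borrowed. The first rejection step in Lemma 1 is due to Bruna et al. (2021). Lemma 2 rests on the high threshold degree of an intersection of two halfspaces (Minsky and Papert, 1969; Sherstov, 2013). Regions with fair-coin labels appear in the lower bounds of Chen et al. (2020). Lemma 9 adapts the polynomials of Newman (1964) and Beigel et al. (1995), which Klivans and Servedio (2008) used for noiseless classification. Algorithm 1 is an instance of defensive forecasting (Vovk et al., 2005).

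## 2 Preliminaries and Problem Formulation

An example is a pair $(c,x_0)$, where $c$ is a condition and $x_0$ is a data point of dimension at most $d$. An unconditional model has constant $c$. The Ornstein–Uhlenbeck forward process acts on $x_0$ alone:
$$x_t=e^{-t}x_0+\sigma_t\xi,\qquad \sigma_t^2=1-e^{-2t},\qquad \xi\sim\mathcal N(0,I).$$
Let $p_t(\cdot\mid c)$ be the conditional density of $x_t$. Its score is
$$s_t(x\mid c)=\nabla_x\log p_t(x\mid c)=-\mathbb E[\xi\mid x_t=x,c]/\sigma_t. \tag{1}$$

**Problem formulation.** A learner receives independent examples and outputs a program, which may be a score estimate or a sampler. The program need not be a neural network. The running time of the learner counts reading the examples, training, and one execution of its output. We count operations on real numbers. The loss of a score estimate is
$$\mathcal L_t(\hat s)=\mathbb E\|\hat s(x_t,c)-s_t(x_t\mid c)\|^2 .$$

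**Objective.** Given a stopping time $t_0$, the learner should output, with probability at least $2/3$, a sampler $\hat p$ with
$$\mathbb E_c\,\mathrm{TV}\big(p_{t_0}(\cdot\mid c),\hat p(\cdot\mid c)\big)\le\epsilon. \tag{2}$$

Our hard instances have a simple form. Given a function $f$, draw a hidden label $y\in\{\pm1\}$ with $\mathbb E[y\mid c]=\tanh f(c)$, and draw $x_0\sim\mathcal N(y,1)$. Writing $\varphi$ for the standard normal density, we have for all $t\ge0$
$$p_t(x\mid c)=\varphi(x)\,e^{-e^{-2t}/2}\,\frac{\cosh(e^{-t}x+f(c))}{\cosh f(c)},\qquad s_t(x\mid c)=-x+e^{-t}\tanh\big(e^{-t}x+f(c)\big). \tag{3}$$
So the exact score needs only one more unit than $f$.

For a polynomial $G$, we write $\|G\|_1$ for the sum of the absolute values of its coefficients. The function $\mathrm{clip}$ truncates a real number to $[-1,1]$.

## 3 Computational Complexity of Diffusion Models

We use one assumption on the model and one on computation.

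**Assumption 1 (Score network with $k$ pieces).** The learner knows feature maps $\phi_t(x,c)\in\mathbb R^d$ and nondecreasing 1-Lipschitz functions $\Psi_t$ with $\Psi_t(0)=0$, all computable in polynomial time. For every $t>0$ and every coordinate $i$,
$$s_t(x\mid c)_i=-x_i+\Psi_t\big(F_{t,i}(\phi_t(x,c))\big).$$
The unknown function $F_{t,i}:\mathbb R^d\to\mathbb R$ is continuous, and at each point it equals one of $k$ affine functions $\ell$ with $\|\ell\|_1\le B$. Moreover $B\ge1$, $\mathbb E\|x_0\|^2\le B^2$ and $\mathbb E\|\phi_t(x_t,c)\|_\infty^4\le B^4$.

A ReLU network with $U$ units, of any depth, has at most $2^U$ pieces. Each coordinate and each time may use a different network. The features may be the raw inputs or the outputs of a frozen backbone.

In the *continuous learning with errors* (CLWE) problem, one receives independent pairs $(\mathbf a,b)$ with $\mathbf a\sim\mathcal N(0,I_n)$. In the *null* case, $b$ is independent of $\mathbf a$ and uniform modulo 1. In the *planted* case,
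$$b=\gamma\langle w,\mathbf a\rangle+e \bmod 1,\qquad e\sim\mathcal N(0,\beta^2),$$
where $w$ is a uniformly random unit vector shared by all pairs. An algorithm solves CLWE if it distinguishes the two cases with advantage at least $1/2$ for all large $n$.

**Assumption 2 (Hardness of CLWE).** There is $\gamma=\gamma(n)\in[1,n]$ for which the following holds.

(a) If $1/\beta\le n^{\mathcal O(1)}$, no algorithm solves CLWE in time $n^{\mathcal O(1)}$.

(b) If $1/\beta\le\exp(\log^{\mathcal O(1)}n)$, no algorithm solves CLWE in time $\exp(\log^{\mathcal O(1)}n)$.

Bruna et al. (2021) show that a polynomial-time algorithm for CLWE with $\gamma\ge\sqrt n$ (in our normalization) and polynomially bounded $\gamma/\beta$ gives polynomial-time quantum algorithms for approximating worst-case GapSVP and SIVP within polynomial factors. Part (a) therefore follows from the usual assumption of lattice cryptography. Part (b) is its quasi-polynomial analogue. Gupte et al. (2022) give a classical reduction from ordinary LWE to CLWE.

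**Theorem 1 (Three neurons are hard).** *Let $\rho$ be the ReLU, GELU, SiLU or softplus activation. There is an absolute constant $C$ with the following property. Let $\epsilon=d^{-C}$, and consider all functions*
$$f(c)=\sum_{j=1}^3a_j\,\rho(\langle w_j,c\rangle+b_j)$$
*with parameters bounded by $d^C$, together with all laws of $c$ on $[-1,1]^d$ under which $|f(c)|\le1$. Under Assumption 2(a), no polynomial-time learner performs any one of the following tasks on all these instances with probability $2/3$.*

1. *Given examples from (3), achieve (2) for a prescribed $t_0\in[0,1]$.*
2. *Given examples from (3), achieve $\mathcal L_t(\hat s)\le\epsilon^2$ for a prescribed $t\in[0,1]$.*
3. *Given pairs $(c,y)$ with $y\in\{\pm1\}$ and $\mathbb E[y\mid c]=f(c)$, achieve $\mathbb E(\hat f(c)-f(c))^2\le\epsilon^2$.*

*Under Assumption 2(b), the same holds for learners with running time $d^{c_0\log d}$, where $c_0>0$ is an absolute constant.*

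The approximation error here is zero and the model has $\mathcal O(d)$ parameters. The obstacle is purely computational.

**Theorem 2 (Every fixed size is quasi-polynomial).** *Fix $k$, and let $\epsilon,t_0\in(0,1/4]$. There is a learner that achieves (2) for every distribution satisfying Assumption 1, in time*
$$\exp\Big(\mathcal O_k\Big(\log^{2^k}\frac{dB}{\epsilon t_0}\Big)\Big).$$

**Theorem 3 (The power of the logarithm is exponential in $k$).** *Fix $k\ge6$ and $t_0\in[0,1]$. Under Assumption 2(b), there are constants $C_k,c_k>0$ such that, for $B=1/\epsilon=d^{C_k}$, no learner with running time*
$$\exp\big(c_k(\log d)^{1+2^{\lfloor k/3\rfloor-2}}\big)$$
*achieves (2) for every distribution satisfying Assumption 1.*

Theorem 1 also limits what can be assumed about optimization.

**Corollary 1 (No benign parametrization).** *Suppose Assumption 2(a) holds, fix $t\in(0,1]$, and take $\epsilon$ from Theorem 1. Consider any score model $s_\theta$, $\theta\in\mathbb R^P$, whose initial point $\theta_1$, values and unbiased stochastic gradients of $\mathcal L_t$ can be computed in polynomial time. The following cannot both hold on all instances of Theorem 1.*

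- *The approximation error satisfies $\inf_\theta\mathcal L_t(s_\theta)\le\epsilon^2/6$.*
- *The loss is $\mu$-PL and $\kappa$-smooth with gradient variance at most $\sigma^2$, where $1/\mu$, $\kappa$, $\sigma$ and $\mathcal L_t(s_{\theta_1})$ are bounded by a fixed polynomial in $d$.*

*Proof.* For step size $\eta\le1/\kappa$, the descent lemma and the PL inequality give $\Delta_{i+1}\le(1-\eta\mu)\Delta_i+\kappa\eta^2\sigma^2/2$ for the expected excess loss of SGD. Hence $\Delta_{N+1}\le e^{-\eta\mu N}\Delta_1+\kappa\eta\sigma^2/(2\mu)$. Polynomial choices of $1/\eta$ and $N$ make the expected loss at most $\epsilon^2/3$. By Markov's inequality, SGD then performs task 2. ∎

### Proof of Theorems 1 and 3

Throughout, $m$ is a fixed integer and $n$ is large. Implied constants may depend on $m$. The first lemma produces the hiding place.

**Lemma 1 (Hidden subspace).** *Let $1\le\gamma\le n$ and $e^{-\sqrt n}\le\beta\le n^{-2}$. In expected time $\mathrm{poly}(n)/\beta$, CLWE samples can be turned into a random matrix $Y\in\mathbb R^{m\times n}$ with the following properties. In the null case, $Y$ is standard Gaussian. In the planted case, $\|Y\|_F\le n/2$ with probability $1-e^{-\Omega(n)}$, and the law of $Y$ is within $e^{-\Omega(n)}$ in total variation of a sum $P_{\rm in}+P_{\rm out}$ of nonnegative measures such that:*

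- *$P_{\rm in}$ has mass $\Omega(n^{-m})$ and is supported on $\{\|Yw\|\le n\beta\}$;*
- *$P_{\rm out}$ is a convolution with $\mathcal N(0,n^{-8}I)$ and gives mass $e^{-\Omega(n)}$ to $\{\|Yw\|<1/(2n)\}$.*

**Proof Outline.** Rejection sampling places the hidden projection next to the lattice $\mathbb Z^m$. A random rotation and dilation then blurs every lattice point except the origin. The details are in Appendix B.1.

The object to be hidden is a function that is uncorrelated with all polynomials of low degree. We call $(V,\nu)$ a *gadget of order $R$* if the following hold.

- **(G1)** The function $V:\mathbb R^m\to\mathbb R$ is $\mathcal O(1)$-Lipschitz on $[-2,2]^m$, and $|V(z)|\le e^{-n}$ whenever $\|z\|\ge n^2$.
- **(G2)** The probability measure $\nu$ has finite support in $[-1,1]^m$ and is computable in time $\mathrm{poly}(n)$. On its support $|V|\le3/4$, and $\int|V|\,d\nu\ge2n^{-3}$.
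- **(G3)** $\int Vg\,d\nu=0$ for every polynomial $g$ of degree at most $R$.

**Lemma 2 (Three-neuron gadget).** *Let $m=2$, $\rho_n(r)=\rho(n^2r)/n^2$ and $Q=\|z\|^2/(4n)$. For a suitable $\nu$, the function*
$$V(z)=\rho_n(z_1-z_2-Q)+\rho_n(z_2+1-Q)-\rho_n(1-Q)$$
*gives a gadget of order $R=\lfloor\log_{256}n\rfloor$.*

**Lemma 3 (Nested gadget).** *For each fixed $j\ge1$ there is a gadget with $m=3j$ and order $R=\Theta_j(\log^{2^{j-1}}n)$. Its function $V$ is a fixed continuous piecewise affine function of $(z,\|z\|^2)$ with at most $3j+3$ pieces.*

**Proof Outline.** Near the origin, the first gadget is essentially $\max(z_1,z_2)$. Every nonzero polynomial of low degree is dominated by one monomial at some pair of scales, and no monomial has the sign pattern of the maximum. Duality then gives $\nu$. The second gadget nests $j$ such patterns, and each level roughly squares the number of usable scales. The proofs are in Appendices B.2 and B.3.

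Fix one of these gadgets and put $d=mn+(mn)^2$. Suppose a learner performs one of the three tasks with accuracy $\epsilon\le n^{-m-8}$ in time $\mathsf T\le n^{R/2}$. We solve CLWE with $\beta=1/(n^{m+20}\mathsf T)$ in time $\mathrm{poly}(n,\mathsf T)$.

**Step 1: Building the examples.** Let $\Psi=\tanh$ for tasks 1 and 2, and $\Psi=\mathrm{clip}$ for task 3. Reweight $\nu$ by $V/\Psi(V)\in[1,2]$, taken to be 1 where $V=0$, and normalize. The new measure, still called $\nu$, satisfies
$$\int\Psi(V)\,g\,d\nu=0\quad(\deg g\le R),\qquad\int|V|\,d\nu\ge n^{-3}.$$
Draw $Y$ from Lemma 1. Independently, draw $z\sim\nu$ and a label $y\in\{\pm1\}$ with mean $\Psi(V(z))$. Set
$$Z=Y+n^{-6}z\,e_1^\top,\qquad c=\big(Z/n,\;Z\otimes Z/n^2\big)\in\mathbb R^d .$$
For tasks 1 and 2, also draw $x_0\sim\mathcal N(y,1)$. None of this uses $w$.

Let $P$ be a measure of mass at most 2 that is a convolution with $\mathcal N(0,n^{-8}I)$. Condition on everything in $Y$ except the first column of this Gaussian factor. Lemma 6 then gives, for every $\pi$ with values in $[-1,1]$,
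$$\Big|\int\mathbb E\big[y\,\pi(c)\mid Y\big]\,dP(Y)\Big|\le2n^{-R}. \tag{4}$$
In the null case, (4) applies to the whole law of $Y$. So no predictor has a noticeable correlation with $y$.

**Step 2: The planted examples follow the model.** With probability $1-o(1)$ we have $|w_1|\ge1/n$. Fix such a $w$ and define
$$\hat z=\frac{n^6Zw}{w_1}=z+\frac{n^6Yw}{w_1},\qquad f(c)=V(\hat z).$$
Both $\hat z$ and $\|\hat z\|^2$ are linear functions of $c$ with coefficients at most $n^{\mathcal O(1)}$. Thus $f$ is a three-neuron network in the case of Lemma 2, and has at most $3j+3$ pieces in the case of Lemma 3.

Under $P_{\rm in}$ we have $\|\hat z-z\|\le n^8\beta$, so $|f(c)-V(z)|\le n^9\beta$. Under $P_{\rm out}$, outside a set of mass $e^{-\Omega(n)}$, we have $\|\hat z\|\ge n^5/2-\sqrt m\ge n^2$, so $|f(c)|\le e^{-n}$. Combining these facts with (4) for $P_{\rm out}$ gives
$$\sup_{|\pi|\le1}\big|\mathbb E\big[\pi(c)\,(y-\Psi(f(c)))\big]\big|\le\delta:=n^9\beta+3n^{-R}.$$
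The left side equals $\mathbb E\big|\mathbb E[y\mid c]-\Psi(f(c))\big|$.

Define an instance $\mathcal D_w$ as follows. Draw $c$ as above, conditioned on $c\in[-1,1]^d$ and $|f(c)|\le1$, and give it a label with mean exactly $\Psi(f(c))$. The conditioning removes mass $e^{-\Omega(n)}$. So $\mathcal D_w$ is a valid instance, and each of our examples is within total variation $\delta$ of it. Since $\mathsf T\delta=o(1)$, the learner run on our examples succeeds for $\mathcal D_w$ with probability $2/3-o(1)$. The part $P_{\rm in}$ also gives
$$S:=\mathbb E_{\mathcal D_w}f(c)^2\ge\Omega(n^{-m})\,(n^{-3}-n^9\beta)^2-e^{-\Omega(n)}\ge n^{-m-7}.$$

**Step 3: A successful learner predicts the label.** In each task we form a possibly randomized predictor $\pi(c)\in[-1,1]$. Expectations in this step are under $\mathcal D_w$.

In task 1, let $\pi(c)$ be the sign of a draw from $\hat p(\cdot\mid c)$. For the true law $p_{t_0}$, this sign has mean $\Pr(|\xi|\le e^{-t_0})\tanh f(c)$, and the probability is at least $1/4$. Since $|\tanh f|\ge|f|/2$, we get $\mathbb E[y\pi]\ge S/16-2\epsilon$.

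In task 2, let $\pi(c)=\mathrm{clip}(\xi+\hat s(\xi,c))$ for a fresh $\xi\sim\mathcal N(0,1)$. For the true score, its conditional mean is $\mathbb E_\xi\, e^{-t}\tanh(e^{-t}\xi+f(c))$. This is an odd function of $f(c)$ whose derivative on $[-1,1]$ is at least an absolute constant $c_1>0$. By (3), $p_t(x\mid c)\ge\varphi(x)/3$. Hence $\mathbb E[y\pi]\ge c_1S/2-\sqrt3\,\epsilon$.

In task 3, let $\pi=\mathrm{clip}(\hat f)$. Then $\mathbb E[y\pi]\ge S-\epsilon$.

In every case $\mathbb E[y\pi]=\Omega(n^{-m-7})$. Passing from $\mathcal D_w$ to our examples changes this by at most $2\delta=o(n^{-m-8})$.

**Step 4: The test.** Run the learner and its output under the time limit $\mathsf T$, setting $\pi=0$ on any failure. Average $y\pi(c)$ over $n^{2m+17}$ fresh examples, and report "planted" if the average exceeds $n^{-m-8}$. By (4), Step 3 and Chebyshev's inequality, this happens with probability $o(1)$ in the null case and at least $2/3-o(1)$ in the planted case. Stopping the whole procedure at $n$ times the bound on its expected running time changes these probabilities by $o(1)$.

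With Lemma 2 and polynomial $\mathsf T$, both $1/\beta$ and the running time are polynomial, which contradicts Assumption 2(a). With $\mathsf T=n^{R/2}=d^{\Omega(\log d)}$, they are quasi-polynomial, which contradicts Assumption 2(b). This proves Theorem 1.

For Theorem 3, use Lemma 3 with $j=\lfloor k/3\rfloor-1$. By (3), Assumption 1 holds in dimension $d+1$ with $\phi_t=(x,c)$, $\Psi_t=e^{-t}\tanh$ and $F_t=e^{-t}x+f(c)$. The excluded running time is $n^{R/2}=\exp(\Omega_k(\log^{1+2^{j-1}}d))$. ∎

### Proof of Theorem 2

A *lattice polynomial* is a function built from the coordinates $z_1,\dots,z_k$ using $\max$ and $\min$. The next lemma is the counterpart of Lemma 3.

**Lemma 4 (Polynomial certificate).** *For every lattice polynomial $\Gamma$ in $k$ variables and every $\eta\in(0,1/4]$, there is a polynomial $G$ with*
$$G(z)\,\Gamma(z)\ge|\Gamma(z)|-\eta\qquad\text{for all }z\in[-1,1]^k .$$
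*With $L=\log(1/\eta)$, it satisfies $\deg G=\mathcal O_k(L^{2^{k-1}})$ and $\log\|G\|_1=\mathcal O_k(L^{2^k})$.*

**Proof Outline.** We construct $G$ on the points with at most $s$ nonzero coordinates, for $s=0,\dots,k$ in turn. Each new term overpowers the earlier ones away from the lower-dimensional faces and does no harm near them. The details are in Appendix B.4.

**Lemma 5 (Regression error).** *Let $\phi\in[-1,1]^d$, $\mathbb Ey^2\le B^2$ and $\mathbb E[y\mid\phi]=\Psi(F(\phi))$, with $\Psi$ and $F$ as in Assumption 1. For $\delta\in(0,1/4]$, Algorithm 1 with suitable parameters returns $\hat m$ with $\mathbb E(\hat m(\phi)-\Psi(F(\phi)))^2\le\delta$. The expectation includes the training data, and the expected running time is $\exp(\mathcal O_k(\log^{2^k}(dB/\delta)))$.*

The proof is in Appendix B.5. The certificate $G$ is used only in the analysis.

Fix $t\ge t_0$ and a coordinate $i$. Noise each example, and set $\phi=\phi_t(x_t,c)$ and $y=x_{t,i}-\xi_i/\sigma_t$. By (1), $\mathbb E[y\mid\phi]=\Psi_t(F_{t,i}(\phi))$, and $\mathbb Ey^2=\mathcal O(B^2+1/t_0)$.

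Let $K=2B^3/\sqrt\delta$. Discard the examples with $\|\phi\|_\infty>K$, which have probability at most $1/2$, and apply Lemma 5 to the features $\phi/K$. Predict zero outside this box. The squared error incurred there is at most
$$B^2\,\mathbb E\big[\|\phi\|_\infty^2\mathbf 1\{\|\phi\|_\infty>K\}\big]\le B^6/K^2\le\delta.$$
Setting $\hat s_{t,i}=-x_i+\hat m$ for each $i$ gives $\mathbb E\mathcal L_t(\hat s_t)\le2d\delta$.

Do this at every time on the grid of Lemma 10. Apply that lemma for each $c$, and average over $c$ and the training data:
$$\mathbb E\,\mathrm{KL}\big(p_{t_0}(\cdot\mid c)\,\|\,\hat p(\cdot\mid c)\big)\lesssim(d+B^2)e^{-2T}+Td\delta+d^2Th/t_0^2 .$$
Choose $T=\Theta(\log(dB/\epsilon))$, and choose $1/h$ and $1/\delta$ to be large enough polynomials in $dB/(\epsilon t_0)$. Pinsker's inequality then bounds the expected total variation error by $\epsilon/10$. Markov's inequality, applied to the error and to the running time, completes the proof. ∎

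## 4 Conclusion and Future Work

Exact representation of the score by a tiny network does not make a conditional diffusion model trainable in polynomial time. Under lattice assumptions, three neurons already prevent it, and overparametrization does not help. Every ReLU network of fixed size can nevertheless be trained in quasi-polynomial time without an ERM or a PL condition, and the power of the logarithm is $2^{\Theta(k)}$ for $k$ pieces.

The results have limits. The lower bounds use inverse-polynomial accuracy and labels that are fair coins on most inputs. They do not settle noiseless learning, and in particular they do not settle the problem of learning an intersection of two halfspaces. The upper bound assumes that the score is represented exactly. The case of two neurons and the constant in the exponent $2^{\Theta(k)}$ remain open.

## References

- R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.
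- A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
- H. Chen, H. Lee, J. Lu. Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. *ICML*, 2023.
- S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.
- S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893, 2024.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.
- I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. *COLT*, 2025.
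- K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
- M. Gaur, P. Trivedi, S. Kunapuli, A. S. Bedi, V. Aggarwal. Improved sample complexity for diffusion model training without empirical risk minimizer access. *TMLR*, 2026a.
- M. Gaur, P. Trivedi, S. Kunapuli, A. S. Bedi, V. Aggarwal. Finite-time online sample complexity for conditional diffusion models. arXiv:2611.01562, 2026b.
- S. Goel, A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. *COLT*, 2019.
- S. Gupta, A. Parulekar, E. Price, Z. Xun. Improved sample complexity bounds for diffusion model training. *NeurIPS*, 2024.
- A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.
- S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.
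- A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
- A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
- M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 2002.
- A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.
- M. J. Song. Cryptographic hardness of score estimation. *NeurIPS*, 2024.
- M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
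- The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320.

## Appendix A. Score Estimation Algorithm

**Algorithm 1 (One coordinate at one noise level).** The inputs are a degree $R$, a sample size $N$, the bound $B$ and the function $\Psi$. Let $\Phi(\phi,h)\in[-1,1]^P$ list all monomials of degree at most $R$ in $(\phi,h/B)$, so that $P\le(d+2)^R$.

For $\theta\in\mathbb R^P$, write $q(h)=\langle\theta,\Phi(\phi,h)\rangle$ and define $h_\theta(\phi)\in[-B,B]$ by the first rule that applies.

- If $q(B)\ge0$, take $B$.
- If $q(-B)\le0$, take $-B$.
- Otherwise $q$ changes sign. Use bisection to find a point with $|q(h)|\le1$.

Training makes one pass over the data.

1. Set $\theta_1=0$.
2. For $i=1,\dots,N$, draw a fresh pair $(\phi_i,y_i)$, compute $h_i=h_{\theta_i}(\phi_i)$, and set
$$\theta_{i+1}=\theta_i+\big(y_i-\Psi(h_i)\big)\Phi(\phi_i,h_i).$$
3. Return $\hat m(\phi)=\frac1N\sum_{i=1}^N\Psi(h_{\theta_i}(\phi))$.

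## Appendix B. Proofs of Intermediate Lemmas

Throughout the appendices, $\Lambda=256$.

### B.1 Hiding a Subspace (Lemma 1)

**The procedure.** Let $J=[1,1+1/(mn)]$, and fix $\zeta_0\in\mathbb R^m$ whose norm is the midpoint of $J$.

1. Draw CLWE samples, keeping $\mathbf a$ whenever $b\in[-\beta,\beta]$ modulo 1. Stack $m$ kept vectors as the rows of a matrix $X$.
2. Draw $\zeta\sim\mathcal N(\zeta_0,n^{-4}I_m)$ and a uniformly random orthogonal $m\times m$ matrix $O$. Put $\lambda=\|\zeta\|$.
3. Output $Y=\lambda OX$ with probability
$$\tfrac13\,\mathbf 1_J(\lambda)\,\lambda^{m(n-1)}e^{-(\lambda^2-1)\|X\|_F^2/2}, \tag{5}$$
and otherwise start again.

The number (5) is at most $e/3<1$. A Gaussian tail bound gives $\Pr(\lambda\notin J)=e^{-\Omega(n^2)}$.

**The null case.** Here $X$ is standard Gaussian. Given $\lambda\in J$, step 3 accepts with probability $\lambda^{-m}/3$, and the accepted $X$ has law $\mathcal N(0,\lambda^{-2}I)$. Hence $Y$ is standard Gaussian.

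**The planted case, step 1.** Write $v=\gamma Xw$ and $X=vw^\top/\gamma+X_\perp$. Whether a row is kept depends only on its component along $w$ and on its noise. So $X_\perp$ is a standard Gaussian in a space of dimension $m(n-1)$, independent of $v$.

A row with $\gamma\langle w,\mathbf a\rangle=r$ is kept with probability $\chi(r)$, where $\chi$ is 1-periodic and has integral $2\beta$ over a period. For $\gamma\ge1$, the density of $\mathcal N(0,\gamma^2)$ modulo 1 lies in $[1/2,2]$. A row is therefore kept with probability between $\beta$ and $4\beta$. The density of $\mathcal N(0,\gamma^2)$ is at least $1/(3\gamma)$ on $[-1/2,1/2]$, so
$$\Pr(\|v\|_\infty\le1/2)\ge(6\gamma)^{-m}. \tag{6}$$

Call $v$ *good* if $\|v\|\le\gamma\sqrt n$ and $\mathrm{dist}(v,\mathbb Z^m)\le n\beta/2$. This holds if every kept sample has $|\langle w,\mathbf a\rangle|\le\sqrt{n/m}$ and $|e|\le\beta\sqrt n$. By Gaussian tail bounds, $v$ fails to be good with probability at most $e^{-\Omega(n)}/\beta=e^{-\Omega(n)}$.

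**The planted case, step 3.** Put $u=\lambda Ov$. The factor $\lambda^{m(n-1)}e^{-(\lambda^2-1)\|X_\perp\|_F^2/2}$ in (5) converts the density of $X_\perp$ exactly into that of $\mathcal N(0,\lambda^{-2}I)$. After acceptance, therefore,
$$Y=uw^\top/\gamma+Y_\perp,$$
where $Y_\perp$ is standard Gaussian on $\{Yw=0\}$ and independent of $(\lambda,O,v)$. The triple $(\lambda,O,v)$ is accepted with the remaining weight
$$\tfrac13\,\mathbf 1_J(\lambda)\,e^{\|v\|^2/(2\gamma^2)}\,e^{-\|u\|^2/(2\gamma^2)}. \tag{7}$$
This weight never exceeds $1/3$. It is at least $e^{-3/2}/3$ when $v$ is good and $\lambda\in J$. So step 3 accepts with constant probability, and discarding the bad $v$ costs $e^{-\Omega(n)}$. For good $v$ we have $\|u\|/\gamma\le2\sqrt n$, which together with a Gaussian tail bound for $Y_\perp$ gives the bound on $\|Y\|_F$.

Let $P_{\rm in}$ be the part of the output law that comes from good $v$ whose nearest lattice point is $0$. Its mass is $\Omega(n^{-m})$ by (6), and on it $\|Yw\|\le\|u\|\le n\beta$.

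Let $P_{\rm out}$ be the part that comes from the other good $v$, with the indicator $\mathbf 1_J$ deleted from (7). The deletion adds mass at most $e^{n/2}e^{-\Omega(n^2)}$. These $v$ have $\|v\|\ge1/2$, so $\|Yw\|=\lambda\|v\|/\gamma\ge1/(2n)$ outside the added mass.

It remains to show that $P_{\rm out}$ is a convolution. Fix such a $v$. Before weighting, $u$ has norm $\|v\|\|\zeta\|$ and an independent uniform direction, so it has the law of $\|v\|O\zeta$. This law is a mixture of Gaussians with covariance $n^{-4}\|v\|^2I$. Multiplying by $e^{-\|u\|^2/(2\gamma^2)}$ turns each of them into a multiple of an isotropic Gaussian with variance
$$\big(n^4\|v\|^{-2}+\gamma^{-2}\big)^{-1}\ge(4n^4+1)^{-1}.$$
Thus $u/\gamma$ is a mixture of isotropic Gaussians of variance at least $n^{-8}$. Since $Y_\perp$ is an independent standard Gaussian, $P_{\rm out}$ is a convolution with $\mathcal N(0,n^{-8}I)$. ∎

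### B.2 The Three-Neuron Gadget (Lemma 2)

Each of the four activations is 2-Lipschitz and satisfies $|\rho(r)-\max(r,0)|\le e^{-|r|/2}$. If $\|z\|\ge10n$, then $Q\ge2.5\|z\|$, so all three arguments of $\rho_n$ are at most $-\|z\|$. This proves (G1).

Let $\mathcal Z=\{\pm\frac12\Lambda^{i-R}:0\le i\le R\}^2$. The coordinates of these points have absolute value in $[1/(2n),1/2]$, and $Q\le1/(8n)$ on $\mathcal Z$. For the ReLU we have $V=\max(z_1-Q,z_2)$ on $\mathcal Z$. For all four activations, therefore,
$$|V(z)-\max(z_1,z_2)|\le\frac1{8n}+\frac3{n^2}\le\frac1{4n}\qquad(z\in\mathcal Z).$$
So on $\mathcal Z$ the function $V$ has the sign of $\max(z_1,z_2)$, and $1/(4n)\le|V|\le3/4$.

Suppose a polynomial $g$ of degree at most $R$ had $gV>0$ on $\mathcal Z$. Apply Lemma 7 with $M=R$ to $g(\frac12\Lambda^{-R}z)$, viewed as constant in a third variable. It gives four points $(\pm a,\pm b)\in\mathcal Z$ at which $g$ has the signs of a single monomial. The product of those four signs is $+1$. The product of the four signs of $\max(\pm a,\pm b)$ is $-1$, a contradiction.

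By Gordan's theorem of the alternative, there are weights $\nu_0\ge0$ on $\mathcal Z$, not all zero, with $\sum_z\nu_0(z)\,\mathrm{sign}(V(z))\,g(z)=0$ whenever $\deg g\le R$. They solve a rational linear program of polylogarithmic size. The probability measure $\nu\propto\nu_0/|V|$ satisfies (G2) and (G3). ∎

### B.3 The Nested Gadget (Lemma 3)

Split $z\in\mathbb R^{3j}$ into blocks $(z_{i1},z_{i2},z_{i3})$, and define
$$D_{j+1}=0,\qquad D_i=\max\{z_{i1},\,z_{i2},\,\min\{z_{i3},D_{i+1}\}\},\qquad D=D_1 .$$
With $q=\max\{2-\|z\|^2/m,\,0\}$, let
$$V=\tfrac12\max\{\min\{D,q\},-q\}.$$
Then $V=D/2$ on $[-1,1]^m$, and (G1) holds. The pieces of $2V$ are the $3j$ coordinates, the constant $0$, and $\pm(2-\|z\|^2/m)$.

Let $M_1$ be the largest even integer with $\Lambda^{M_1}\le n$, and set
$$M_{i+1}=M_i^2/2,\qquad R=M_j,\qquad r=\frac1{512R^2},\qquad b_i=r\Lambda^{-M_i}.$$
Then $R=2(M_1/2)^{2^{j-1}}$ has the stated order. Put $I=\{l/(4R^2):1\le l\le4R^2\}$ and
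$$\mathcal Z=\big(\{0\}\cup I\cup(-I)\cup\{\pm r\Lambda^{-l}:0\le l\le R\}\big)^{3j}.$$
Choose $\nu$ to maximize $\int|D|\,d\nu$ among the probability measures on $\mathcal Z$ that satisfy (G3). This is a rational linear program of polylogarithmic size, and the point mass at $0$ is feasible. We show that its value exceeds $b_1/8$. Since $b_1/16\ge2n^{-3}$ for large $n$, this proves (G2).

Suppose the value is at most $b_1/8$. Linear programming duality gives a polynomial $G$ of degree at most $R$ with
$$GD\ge|D|-b_1/8\quad\text{on }\mathcal Z. \tag{8}$$
Let $\mathcal P=(-I)\times(-I)\times I$. We prove the following statement by induction on $i\le j$.

> There are $p_1,\dots,p_{i-1}\in\mathcal P$ such that the trivariate polynomial $g_i(u)=G(p_1,\dots,p_{i-1},u,0,\dots,0)$ satisfies $|g_i(u)|\ge b_1/(2b_i)$ at some point with $\|u\|_\infty\le b_i$.

For $i=1$, take $u=(b_1,b_1,b_1)$. There $D=b_1$, so (8) gives $g_1(u)\ge7/8$.

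Assume the statement for $i$. Every element of $I$ exceeds $r$, so a block in $\mathcal P$ passes on any value in $[-r,r]$ unchanged. Hence, for $\|u\|_\infty\le r$,
$$D(p_1,\dots,p_{i-1},u,0,\dots,0)=\max\{u_1,u_2,\min\{u_3,0\}\}. \tag{9}$$
Apply Lemma 7 to $g_i(b_iu)$ with $M=M_i$, obtaining a number $A$ and an exponent $\alpha$. Part (a) of that lemma gives $A\ge b_1/(3b_i)$.

Suppose all entries of $\alpha$ are at most $M_i$. Consider the four choices
$$u=b_i\big(\pm\Lambda^{\alpha_1},\pm\Lambda^{\alpha_2},-\Lambda^{\alpha_3}\big).$$
They give points of $\mathcal Z$ with $\|u\|_\infty\le r$. By (9), $|D|\ge b_i$ at each of them, and the signs of $D$ have product $-1$. By Lemma 7(b), $|g_i|\ge A/2$ at each of them, and the signs of $g_i$ have product $+1$. At one of the points, therefore, $GD\le-Ab_i/2\le-b_1/6$. This contradicts (8).

So some entry of $\alpha$ exceeds $M_i$. For $i=j$ this is impossible, because $\deg G\le R=M_j$, and we have the desired contradiction.

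For $i<j$, let $p_i$ maximize $|g_i|$ over $\mathcal P$. Since $2R^2b_i=\Lambda^{-M_i-1}$, Lemma 8, applied after reflecting the first two variables, bounds the coefficient of $u^\alpha$ in $g_i(b_iu)$ by $8|g_i(p_i)|\Lambda^{-(M_i+1)\|\alpha\|_1}$. In the notation of Lemma 7, the sequence $\omega(a)-(M_i+1)a$ is decreasing. It equals $0$ at $a=0$ and $-(M_i+1)^2/2$ at $a=M_i+1$. Hence $A\le8|g_i(p_i)|\Lambda^{-(M_i+1)^2/2}$, and
$$|g_{i+1}(0)|=|g_i(p_i)|\ge\frac{b_1}{24b_i}\,\Lambda^{M_{i+1}+M_i+1/2}\ge\frac{b_1}{2b_{i+1}} .$$
This is the statement for $i+1$. ∎

### B.4 Constructing the Certificate (Lemma 4)

A lattice polynomial is 1-Lipschitz for $\|\cdot\|_\infty$, is bounded by 1 on the cube, and satisfies $\mathrm{sign}\,\Gamma(z)=\Gamma(\mathrm{sign}\,z)$. Put $\eta'=\eta/(2k)$. Let $K_s$ be the set of points of $[-1,1]^k$ with at most $s$ nonzero coordinates. We construct polynomials $G_s$ with
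$$G_s\Gamma\ge|\Gamma|-2s\eta'\quad\text{on }K_s, \tag{10}$$
starting from $G_0=0$.

On the cube, $G_s\Gamma-|\Gamma|$ is Lipschitz for $\|\cdot\|_\infty$ with constant $L_s=1+(1+\deg G_s)\|G_s\|_1$. Put $\eta_s=\eta'/L_s$. For each set $S$ of $s+1$ coordinates, apply Lemma 9 with parameter $\eta_s$ to the sign pattern $\sigma\mapsto\Gamma(\sigma,0)$ on $\{\pm1\}^S$, replacing any zero value by $+1$. Call the resulting polynomial $H_S(z_S)$, and set
$$G_{s+1}=G_s+\sum_{|S|=s+1}H_S .$$

Each $H_S$ vanishes when a coordinate in $S$ is zero. So $G_{s+1}=G_s$ on $K_s$, and $G_{s+1}=G_s+H_S$ at a point $z$ with support exactly $S$. At such a point we may assume $\Gamma(z)\ne0$, since otherwise (10) is trivial. There are two cases.

- If $\min_{l\in S}|z_l|<\eta_s$, then $z$ is within $\eta_s$ of $K_s$. Thus $G_s\Gamma\ge|\Gamma|-(2s+1)\eta'$, while $H_S\Gamma\ge-\eta_s\ge-\eta'$.
- Otherwise $H_S\Gamma\ge|\Gamma|/\eta_s\ge(1+\|G_s\|_1)|\Gamma|$, so $G_{s+1}\Gamma\ge|\Gamma|$.

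This proves (10) for $s+1$. By Lemma 9 and induction, $\log(1/\eta_s)$ and $\deg G_{s+1}$ are $\mathcal O_k(L^{2^s})$, and $\log\|G_{s+1}\|_1=\mathcal O_k(L^{2^{s+1}})$. Take $G=G_k$. ∎

### B.5 Bounding the Regression Error (Lemma 5)

Let $\ell_1,\dots,\ell_k$ be the pieces of $F$. Every continuous piecewise affine function on $\mathbb R^d$ is a maximum of minima of its own pieces (Ovchinnikov, 2002). So there is a lattice polynomial $\Gamma$ such that, for $|h|\le B$,
$$F(\phi)-h=2B\,\Gamma(z),\qquad z_l=\frac{\ell_l(\phi)-h}{2B}\in[-1,1].$$
Take $G$ from Lemma 4 with $\eta=\delta/(8B^2)$, and let $R$ be the bound on its degree. Each $z_l$ has coefficient norm at most 1 as a polynomial in $(\phi,h/B)$. Hence $G(z)=\langle g,\Phi(\phi,h)\rangle$ for a vector $g$ with $\|g\|\le\|G\|_1$.

Write $\Delta=\Psi(F(\phi))-\Psi(h)$. Then $\Delta=\tau\,(F(\phi)-h)$ for some $\tau\in[0,1]$, so
$$\Delta\,\langle g,\Phi(\phi,h)\rangle\ge|\Delta|-2B\eta. \tag{11}$$
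Let $\Delta_i$ be the value of $\Delta$ in round $i$. Given $\theta_i$ and $\phi_i$, the update has mean $\Delta_i\Phi(\phi_i,h_i)$. Summing (11) over the rounds gives
$$\mathbb E\langle g,\theta_{N+1}\rangle\ge\sum_{i=1}^N\big(\mathbb E|\Delta_i|-2B\eta\big). \tag{12}$$

Next we bound $\theta_{N+1}$. Since $|F|\le B$, the product $\Delta_i\langle\theta_i,\Phi(\phi_i,h_i)\rangle$ is nonpositive under the first two rules that define $h_i$. Under the third rule it is at most $2B$. Also $\mathbb E(y_i-\Psi(h_i))^2\le4B^2$ and $\|\Phi\|^2\le P$. Expanding the square in the update gives
$$\mathbb E\|\theta_{N+1}\|^2\le N(4B+4B^2P)\le8NB^2P. \tag{13}$$

Combining (12), (13), Jensen's inequality and $|\Delta_i|\le2B$, we obtain
$$\mathbb E\big(\hat m-\Psi(F)\big)^2\le\frac{2B}N\sum_{i=1}^N\mathbb E|\Delta_i|\le4B^2\eta+2B^2\|G\|_1\sqrt{8P/N}.$$
This is at most $\delta$ once $N\ge128B^4\|G\|_1^2P/\delta^2$. Each bisection takes $\mathcal O(\log(2+RP\|\theta_i\|))$ steps, whose expectation is controlled by (13). The bounds in Lemma 4 now give the stated running time. ∎

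## Appendix C. Intermediate Lemmas

**Lemma 6 (Smoothing erases a shift with vanishing moments).** *Let $\varsigma$ be a signed measure on $[-1,1]^m$ of total variation norm at most 1 that annihilates all polynomials of degree at most $R$. For large $n$, the signed measure $\int\mathcal N(n^{-6}z,n^{-8}I_m)\,d\varsigma(z)$ has total variation norm at most $n^{-R}$.*

*Proof.* This is the standard second-moment computation. Let $q$ be the density of the signed measure and $q_0$ the density of $\mathcal N(0,n^{-8}I_m)$. By Cauchy–Schwarz,
$$\Big(\int|q|\Big)^2\le\int\frac{q^2}{q_0}=\iint e^{n^{-4}\langle z,z'\rangle}\,d\varsigma(z)\,d\varsigma(z')\le\sum_{l>R}\frac{(mn^{-4})^l}{l!}\le n^{-2R}.$$
The terms with $l\le R$ vanish by assumption. ∎

**Lemma 7 (Dominant monomial).** *Fix an integer $M\ge0$. Define $\omega(0)=0$ and $\omega(a+1)=\omega(a)+\min(a,M)+\frac12$, and write $\omega(\alpha)=\sum_l\omega(\alpha_l)$. For a nonzero polynomial $g=\sum_\alpha g_\alpha u^\alpha$ in three variables, let $\alpha$ maximize $|g_\alpha|\Lambda^{\omega(\alpha)}$, and let $A$ be the maximum.*

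*(a) On $[-1,1]^3$ we have $|g|\le3A/2$.*

*(b) If all $\alpha_l\le M$, then at the eight points with $u_l=\pm\Lambda^{\alpha_l}$, the polynomial $g$ has the sign of $g_\alpha u^\alpha$ and $|g|\ge A/2$.*

*Proof.* Since $\omega(a)\ge a/2$, we have $\|g\|_1\le A(16/15)^3\le3A/2$. This proves (a).

Let $a\le M$. The increments of $\omega$ are at least $a+\frac12$ to the right of $a$ and at most $a-\frac12$ to its left. So for every $a'\ge0$,
$$\omega(a')-\omega(a)-a(a'-a)\ge|a'-a|/2 .$$
At the eight points, this gives $|g_{\alpha'}u^{\alpha'}|\le16^{-\|\alpha'-\alpha\|_1}|g_\alpha u^\alpha|$ for every $\alpha'$. The other monomials therefore add up to at most $(17/15)^3-1<1/2$ times the dominant one. Finally, $\omega(a)=a^2/2$ for $a\le M+1$, so $|g_\alpha u^\alpha|=A\Lambda^{\|\alpha\|^2/2}\ge A$. ∎

**Lemma 8 (Coefficients from grid values).** *Let $I=\{l/(4R^2):1\le l\le4R^2\}$. If a trivariate polynomial $g$ of degree at most $R$ satisfies $|g|\le1$ on $I^3$, then $|g_\alpha|\le8(2R^2)^{\|\alpha\|_1}$ for every $\alpha$.*

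*Proof.* Let $p$ be univariate of degree at most $R$ with $|p|\le1$ on $I$. The Markov brothers' inequality gives $\sup|p'|\le2R^2\sup|p|$ on $[0,1]$. Every point of $[0,1]$ is within $1/(4R^2)$ of $I$, so $\sup|p|\le1+\frac12\sup|p|$, that is, $\sup|p|\le2$. Repeated use of the inequality bounds the $a$-th coefficient of $p$ by $2(2R^2)^a$. Apply this in each variable in turn. ∎

**Lemma 9 (Polynomials for orthants).** *Let $b:\{\pm1\}^s\to\{\pm1\}$ and $\eta\in(0,1/2]$. There is a polynomial $H$ that vanishes whenever a coordinate is zero and satisfies, at all other points of $[-1,1]^s$,*
$$b(\mathrm{sign}\,z)H(z)\ge-\eta,\qquad\text{and}\qquad b(\mathrm{sign}\,z)H(z)\ge1/\eta\ \text{ if }\min_l|z_l|\ge\eta.$$
*Moreover $\deg H=\mathcal O_s(\log(1/\eta))$ and $\log\|H\|_1=\mathcal O_s(\log^2(1/\eta))$.*

*Proof.* Let $M=\lceil5s\log_2(1/\eta)\rceil$ and $p(r)=\prod_{i=0}^M(r+2^{-i})^{2s}$. The degree $K=2s(M+1)$ is even, and $\|p\|_1\le2^K$.

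Let $r\in[2^{-M},1]$. Each ratio $|r-2^{-i}|/(r+2^{-i})$ is at most 1, and one of them is at most $1/3$. Hence $0\le p(-r)\le9^{-s}p(r)$. Also $p(r)\ge r^K$. Define
$$H(z)=2\eta^{-2sK-1}\,\prod_{l=1}^sz_l^K\sum_{\sigma\in\{\pm1\}^s}b(\sigma)\prod_{l=1}^sp(\sigma_lz_l).$$

Suppose all $|z_l|\ge2^{-M}$. The terms with $\sigma\ne\mathrm{sign}\,z$ add up to at most $2^s9^{-s}\le1/2$ times the remaining term. Therefore
$$b(\mathrm{sign}\,z)H(z)\ge\eta^{-2sK-1}\prod_l|z_l|^{2K}.$$
This is positive, and it is at least $1/\eta$ when all $|z_l|\ge\eta$.

We also have $\|H\|_1\le2\eta^{-2sK-1}2^{s(K+1)}\le\eta^{-3sK-s-2}$. If some $|z_l|<2^{-M}\le\eta^{5s}$, the factor $z_l^K$ gives $|H(z)|\le\eta^{5sK}\|H\|_1\le\eta$. The bounds on the degree and the norm follow from $K=\mathcal O_s(\log(1/\eta))$. ∎

**Lemma 10 (Chen et al., 2023, early-stopping bound, in our time scale).** *Let $p_0$ be a distribution in dimension at most $d$ with second moment $M_2$. Let $T\ge1$ and $0<t_0\le1/4$. Take a uniform grid $t_0<t_1<\dots<t_N=T$ with step $h\le c_2t_0/d$, where $c_2$ is a small absolute constant. Start from $\mathcal N(0,I)$ and run the exponential-integrator discretization of the reverse SDE with score estimates $\hat s_{t_l}$. Its output law $\hat p$ satisfies*
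$$\mathrm{KL}(p_{t_0}\,\|\,\hat p)\lesssim(d+M_2)e^{-2T}+\sum_{l=1}^Nh\,\mathbb E\|\hat s_{t_l}(x_{t_l})-\nabla\log p_{t_l}(x_{t_l})\|^2+\frac{d^2Th}{t_0^2}.$$
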